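# AN EXPONENTIAL LOWER BOUND FOR MARKOVIAN COUPLINGS OF DAI'S FOREST CHAIN

Claude

*Autonomous unpublished manuscript*

**Abstract**

The forests of a graph with $m$ edges can be sampled with a Markov chain of Dai (2008), which adds an edge, deletes an edge, or exchanges two adjacent edges. When all weights equal 1, this chain mixes in $O(m\log m)$ steps. We construct connected simple graphs of large but bounded degree, with all weights 1, on which every Markovian coupling started from two independent uniform forests needs $\exp(\Omega(m))$ steps to meet, with high probability. On these graphs, coupling from the past therefore takes exponential time for every one-step update function of the chain, whichever bounding chains are used. The exponent is optimal up to a constant factor.

*Keywords:* Coupling from the past; bounding chain; Markovian coupling; perfect sampling; random forest

2020 Mathematics Subject Classification: Primary 60J10; 65C05. Secondary 05C80

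## 1. Introduction

A forest of a graph $G$ is a set of edges that contains no cycle. Given edge weights $W_e$, a random forest takes the value $F$ with probability proportional to $\prod_{e\in F}W_e$. Dai [7] introduced a Markov chain with this stationary distribution and derived two perfect samplers from it by coupling from the past (CFTP) [14]. The first uses a lower bounding chain, and he showed that it takes exponential time on the square lattice with unit weights. The second adds an upper bounding chain, and its complexity was left open.

Much more is now known about the sampling problem. Forests can be sampled approximately in polynomial time [1], and indeed in nearly linear time [2]. For unit weights, the chain that only adds and deletes edges mixes in $O(m\log m)$ steps [6], where $m$ is the number of edges. Dai's chain inherits this bound. Rapid mixing also yields perfect samplers with polynomial expected running time, by a method that does not use coupling [10]. It is therefore natural to hope that sharper bounding chains, or a better update function, would make CFTP efficient for Dai's chain.

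We show that this is impossible in general, even for unit weights and bounded degree. Our main result, Proposition 2, gives graphs on which every Markovian coupling of the chain needs $\exp(\Omega(m))$ steps. The obstruction lies in the trajectories themselves, so it persists even if coalescence is detected exactly and at no cost.

The closest earlier result is due to Kumar and Ramesh [12]. They proved that Markovian couplings of the Jerrum–Sinclair chain on perfect and near-perfect matchings take exponential time on certain dense graphs. We adopt their strategy of finding a range in which the disagreement between two copies drifts upwards under every coupling. Burdzy and Kendall [5] gave other examples of inefficient Markovian couplings. For matroids, Detherage [8] found basis exchange walks with negative Ollivier–Ricci curvature. This excludes contraction in one step, but does not imply slow coupling. We know of no earlier exponential lower bound covering all Markovian couplings of a rapidly mixing forest chain.

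Section 2 fixes the notation, and Section 3 describes the chain and states the results. The graphs are constructed in Section 4 and analysed in Section 5. Section 6 discusses what remains open. Three technical proofs are placed in the appendices.

## 2. Preliminaries

Throughout, $G$ is a simple graph with $m$ edges, all of weight 1, and $\pi$ is the uniform distribution on its forests. An edge is *present* if it belongs to the forest under consideration, and *absent* otherwise. We often use the fact that a walk in a forest which repeats no edge is the unique path between its ends.

**Lemma 1.** (From [9]; see also [4].) *For each even $K\ge6$ and all sufficiently large $n$, there is a simple $K$-regular graph $H$ on $n$ vertices whose second largest adjacency eigenvalue is at most $2\sqrt K$.*

Such a graph is connected. Splitting the indicator of a vertex set $S$ into its constant and orthogonal parts gives

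$$\#\{(u,v)\in S^2: u\sim v\}\le \Big(2\sqrt K+\frac{K|S|}{n}\Big)|S|. \tag{1}$$

## 3. Coupling from the past

### 3.1. The forest chain

For unit weights, Algorithm 1 of [7] reads as follows.

**Algorithm 1.** (One step of Dai's chain.)

```
Choose (i,k) uniformly from the 2m directed edges; toss a fair coin   01
If tails, delete {i,k} if it is present                               02
If heads and {i,k} is absent, add {i,k}                               03
    If this closes a cycle, remove the cycle's other edge at i        04
```

We call lines 03 and 04 the *insertion of $\{i,k\}$ from $i$*. The transition matrix $P$ is symmetric and satisfies $P(F,F)\ge\frac12$. The *rate* of a move is $4m$ times its probability, and we write $\omega(F,F')=4mP(F,F')$. Thus, each present edge is deleted at rate 2, and each absent edge is inserted from each end at rate 1.

Let $P_0$ be the chain that rejects every insertion closing a cycle. Inner products are taken in $L^2(\pi)$.

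**Lemma 2.** (From [6, Example 1.11 and the proof of Theorem 1.8].) *For every positive function $f$, we have $\mathrm{Ent}_\pi f\le 2m\langle f,(I-P_0)\log f\rangle$.*

**Proposition 1.** *On every graph with unit weights, Algorithm 1 mixes in $O(m\log m)$ steps.*

*Proof.* Off the diagonal $P\ge P_0$, so Lemma 2 also holds for $P$. There are at most $2^m$ forests, so the continuous-time chain mixes in time $O(m\log m)$ [3]. The bound transfers to discrete time because $P$ is lazy [13, Theorem 20.3]. ∎

### 3.2. The lower bound

**Definition 1.** A process $(X_t,Y_t)_{t\ge0}$ is a *Markovian coupling* if, given its history up to time $t$, the forests $X_{t+1}$ and $Y_{t+1}$ have marginal laws $P(X_t,\cdot)$ and $P(Y_t,\cdot)$.

The two copies may choose different edges, and their joint law may depend on the whole history.

**Proposition 2.** *There are absolute constants $\Delta$ and $c>0$, and arbitrarily large connected simple graphs of maximum degree at most $\Delta$, with the following property. Let all weights be 1, and let $X_0$ and $Y_0$ be independent uniform forests. Then every Markovian coupling of Algorithm 1 satisfies*

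$$\Pr(X_t=Y_t\text{ for some }t\le \mathrm e^{cm})\le \mathrm e^{-cm}.$$

*Proof.* See Section 5.4.

A *one-step update function* is a random map $\phi$ on forests with $\Pr(\phi(F)=F')=P(F,F')$. CFTP composes independent copies of $\phi$, and stops only when it has certified that the composition is constant.

**Proposition 3.** *On the graphs of Proposition 2, CFTP with any one-step update function uses more than $\mathrm e^{cm}$ updates with probability at least $1-\mathrm e^{-cm}$. In particular, the worst-case expected running time of Algorithm 6 of [7], over graphs with unit weights and maximum degree at most $\Delta$, is $\exp(\Theta(m))$.*

*Proof.* Applying the same maps to $X_0$ and $Y_0$ gives a Markovian coupling, which has met once the composition is constant. Backward and forward compositions of a given length have the same law. This proves the lower bound.

For the upper bound, call $m$ consecutive steps a *sweep* if each edge is chosen once and every coin shows tails. A sweep has probability $m!/(2m)^m\ge(2\mathrm e)^{-m}$. In Algorithm 6 of [7], one sweep empties the lower chain, and a second sweep immediately afterwards empties the upper chain. ∎

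## 4. Construction of the graphs

Let $r$ be a sufficiently large multiple of 8, and put

$$d=2^{r/2},\qquad \kappa=d^{3/4},\qquad K=r^3.$$

Three further constants $R\ge4$, $\ell\ge4$, and $N$ will be chosen after $r$, in that order. Take $H$ from Lemma 1. Each vertex $u$ of $H$ divides its neighbours into $r$ groups of size $r^2$. Let $j(u,v)\in\{1,\dots,r\}$ be the index of the group containing $v$.

### 4.1. Planes

With each $u$ we associate a bipartite graph $\Pi_u$, called its *plane*. Its vertices, called *ports*, are the points of $\mathbb F_d^2$ and the lines $y=ax+b$ with $a\ne0$. Encoding each coordinate by $r/2$ bits gives every point $p$ a distinct label $(p_1,\dots,p_r)$.

For each neighbour $v$ of $u$, reserve $\kappa$ *plain* slopes and $\kappa$ *coded* slopes, using disjoint sets for different neighbours. Lines with these slopes have *host* $v$. All other lines are *home* lines. Join each line to the points on it, except that a coded line with host $v$ is joined only to those of its points with $p_{j(u,v)}=1$.

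The edges of the planes are called *light*. A light edge is a *home edge* if its line is a home line. Otherwise it is a *cross edge*, with the same host as its line.

Both coordinates are bijective along a line of nonzero slope, so a coded line has degree $d/2$. Hence, the planes have the following properties.

- **(P1)** Two distinct ports have at most one common neighbour.
- **(P2)** Every port has degree at most $d$, and every line has degree at least $d/2$.
- **(P3)** A point $p$ of $\Pi_u$ is adjacent to exactly $\kappa(1+p_{j(u,v)})$ lines with host $v$.
- **(P4)** A plane has $M=(d-1-2K\kappa)d^2\ge d^3/2$ home edges, and at most $2\kappa d^2$ edges with any given host.

### 4.2. Arms and links

For each $u$, add a *centre* $c_u$ and a *hub* $o_u$. Join $o_u$ to $o_v$ whenever $u\sim v$; these edges form the *backbone*. Give each port of $\Pi_u$ its own *arm*, a path of length $\ell$ with new interior vertices. The arm ends at

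- $c_u$, if the port is a point;
- $o_u$, if the port is a home line;
- $c_v$, if the port is a line with host $v$.

We call these the arms of $\Pi_u$. The edges of an arm have *depths* $1,\dots,\ell$, counted from the port.

Backbone edges and arm edges are called *links*. The links and light edges together form the *skeleton*. The graph $G$ is obtained from the skeleton by replacing each link by $N$ internally disjoint paths of length 2. It is simple and connected, its degrees are bounded independently of $n$, and $m$ is a constant multiple of $n$.

A link is present in a forest $F$ of $G$ if one of its $N$ paths is complete. Let $\bar F$ be the set of present links and light edges. It is a forest of the skeleton.

**Lemma 3.** (a) *Under $\pi$, $\bar F$ is a random forest with weight 1 on light edges and weight $N/3$ on links.*

(b) *The forest $\bar F$ changes only by deletions and insertions in the skeleton. Light edges have the rates given in Section 3.1, and links are deleted at rate 4.*

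(c) *Suppose that an absent link has $a$ middle vertices attached to one end and $b$ attached to the other. It is inserted at total rate at most $2N$. If its ends are connected, it is inserted from these ends at rates $b$ and $a$, respectively. Given $\bar F$ and the edges of $F$ outside the link, $\mathrm E|a-b|\le\sqrt N$.*

*Proof.* An absent link has $3^N$ internal configurations, and a present link has $N3^{N-1}$. This gives (a). It also shows that the middle vertices of an absent link are independent and uniform on three states, so that $\mathrm E(a-b)^2\le N$.

Let the link be $\{i,k\}$, and let $w$ be a middle vertex attached only to $k$. If $i$ and $k$ are disconnected, inserting $\{i,w\}$ from either end completes the link. If they are connected, insertion from $w$ merely reattaches $w$. Insertion from $i$ completes the path through $w$ and removes the first edge of the old path from $i$ to $k$, which leaves $\bar F$ unchanged if the link was already present. Deleting either edge of a complete path deletes the link. No other move within the link affects $\bar F$. ∎

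Here is an informal account of the construction. Typically $\Pi_u$ contains a single present edge, which ties $c_u$ to the rest of the forest and performs a random walk in the plane. By (P1), two such walks rarely come together once they have separated. While the edge of $\Pi_v$ has host $u$, the edge of $\Pi_u$ cannot move to a line with host $v$. By (P3), the frequency of this obstruction depends on the position of the walk in $\Pi_v$. A disagreement therefore spreads along $H$ much faster than it heals.

The arms keep the walk from jumping. An insertion elsewhere in the plane knocks out a link. The resulting vacancy diffuses along the arm, and usually returns to expel the inserted edge.

## 5. Complexity analysis

In Sections 5.1–5.3 and Appendices A and B, the constants $C$, $C_0$, and $C_1$ depend only on $r$. Constants implicit in $O(\cdot)$ may also depend on $R$ and $\ell$, but not on $N$ or $n$.

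### 5.1. The forest near one plane

Fix a vertex $u$ of $H$, and let $B_j$ be the ball of radius $j$ around it, so that $|B_j|\le2K^j$.

The planes indexed by $B_2$ and their arms are called *inner*. Let $\mathcal I$ be the set of inner light edges. The planes indexed by $B_{R+2}$, their arms, and the backbone links within $B_{R+2}$ are called *local*. The corresponding edges of $G$ form the *block* of $u$.

We write $\Pr_u$ and $\mathrm E_u$ for probability and expectation under $\pi$, given the forest outside the block. All estimates are uniform in this conditioning.

**Definition 2.** A *gap* is an absent link of a local arm. At $u$, a forest $F$ is

- *sound* if the hubs indexed by $B_{R+2}$ are connected to each other in $\bar F$ without using local light edges;
- *intact* if it is sound and has no gap;
- *stretched* if $H$ has a path from distance 3 to distance $R$ from $u$, staying between these distances, in which every step $vw$ is supported by a present cross edge, either of $\Pi_v$ with host $w$ or of $\Pi_w$ with host $v$;
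- *regular* if it is intact and not stretched;
- *clean* if it is regular and each inner plane has exactly one present edge, which is a home edge.

Put $\varepsilon=2K^3(16Kd^{-1/4})^{R-3}$. Since $r$ is large, $\varepsilon\to0$ as $R\to\infty$.

**Lemma 4.** *The following bounds hold under $\Pr_u$.*

(a) *Each link of a local arm is absent with probability at most $3(d+1)/N$. The forest fails to be intact with probability $O(1/N)$. The probability that it has two gaps, or has a gap and is not sound, is $O(N^{-2})$.*

(b) *The forest is intact and stretched with probability at most $\varepsilon$. For a link $\gamma$ of an inner arm, the probability that the forest is sound and stretched, with $\gamma$ as its only gap, is at most $3(d+1)\varepsilon/N$.*

(c) *The forest fails to be clean with probability at most $17K^4d^{-1/4}+\varepsilon+O(1/N)$.*

*Proof.* See Appendix A.

We next discount light edges that are about to be expelled. Let $F^\circ$ be the restriction of $\bar F$ to the planes indexed by $B_R$ and their arms, with all hubs identified to one vertex. Define $\Phi(F)\in[0,1]^{\mathcal I}$ as follows. If $e$ is absent then $\Phi_e=0$. If $e$ is present, consider the gaps $\gamma$ in the two arms at $e$ for which $F^\circ+\gamma$ has a cycle through both $\gamma$ and $e$. Set $\Phi_e=h/\ell$, where $h$ is the least depth of such a gap, and set $\Phi_e=1$ if there is none. The vector $\Phi$ depends only on the edges in the block.

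A *pivot* is an insertion of an edge of $\mathcal I$ that removes another light edge, necessarily in the same plane. A *reset* is a deletion of an edge of $\mathcal I$, or an insertion of such an edge that closes no cycle. Let $J(F)$ be the total rate of resets, and put

$$Q(F)=\Big\|\sum_{F'}\omega(F,F')\big(\Phi(F')-\Phi(F)\big)\Big\|_1+\sum_{F'}\omega(F,F')\,\|\Phi(F')-\Phi(F)\|_2^2 .$$

**Lemma 5.** (a) *If $F$ is regular then $\Phi(F)$ is the indicator of $F\cap\mathcal I$, and $Q(F)\le C_1$. After a pivot from such an $F$, $\Phi$ is the indicator of the new edge set. A move from $F$ that is neither a pivot nor a reset changes each coordinate of $\Phi$ by at most $1/\ell$.*

(b) $\mathrm E_uJ\le8K^3+O(1/N)$.

(c) $\mathrm E_u[Q\,\mathbf 1\{\text{not regular}\}]\le C(\varepsilon+1/\ell)+O(N^{-1/2})$.

*Proof.* See Appendix B.

### 5.2. Disagreement at one plane

Call a plane *single* if it has exactly one present edge. For a neighbour $v$ of $u$, we say that $v$ *hangs from* $u$ if $\Pi_v$ is single and its edge has host $u$. We say that $v$ *avoids* $u$ if $\Pi_v$ is single and its edge either is a home edge, or has a host $w\neq u$ such that $\Pi_w$ is single with a home edge. Put

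$$\eta=\frac{\kappa}{20d},\qquad \beta=\eta\kappa=\frac{\sqrt d}{20}.$$

**Definition 3.** The *score* $g$ of a pair of subsets of $\mathcal I$ is 0 unless $\Pi_u$ is single in both. In that case, let its edges be $\{p,q\}$ and $\{p',q'\}$, where $p$ and $p'$ are the points. The pair is

- *far*, with $g=8$, if $p\ne p'$ and $q\ne q'$;
- *near*, with $g=1$, if $p=p'$ and $q\ne q'$;
- *exposed*, with $g=\eta$, if $q=q'$ is a home line and some neighbour hangs from $u$ in one set and avoids $u$ in the other.

In all other cases $g=0$.

Regard $g$ as a function on $\{0,1\}^{\mathcal I}\times\{0,1\}^{\mathcal I}$. Using bump functions, extend it to a smooth function $\psi$ with values in $[0,8]$. We choose $\psi$ to be constant within supremum distance $\frac14$ of each vertex of the cube, and to vanish at distance more than $\frac13$ from all vertices. Define

$$\Psi_u(X,Y)=\psi(\Phi(X),\Phi(Y)).$$

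Equal sets have score 0, so $\Psi_u(F,F)=0$ for every forest $F$.

For a function $f$ of two forests, let $Df(X,Y)$ be $4m$ times the least expected increment of $f$ over all couplings of $P(X,\cdot)$ and $P(Y,\cdot)$. The operator $D$ is superadditive.

**Lemma 6.** *If $X$ and $Y$ are regular at $u$ then*

$$D\Psi_u(X,Y)\ge-64-8J(X)-8J(Y).$$

*The term $-64$ can be replaced by $\beta$ if both forests are clean at $u$ and either*

(i) *the pair is near, or*

(ii) *the score is 0 and, for some $v\sim u$, the points of the edges of $\Pi_v$ in $X$ and $Y$ differ in bit $j(v,u)$.*

*Proof.* By Lemma 5(a), we may treat every move other than a pivot as no move, at a cost of at most 8 for each reset. It remains to bound the drift of $g$ under an arbitrary coupling of the pivots. Write $\delta g$ for the increment. Each copy makes at most one move in a step, and pivots preserve the number of edges in each plane.

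Consider a single inner plane with edge $\{p,q\}$. A pivot either changes the point, which we call a *slide*, or changes the line, which we call a *turn*. For any other point $p''$ adjacent to $q$, the path from $q$ to $p''$ runs through $p$ and the centre. Hence, every slide has rate 1. A turn to $q''$ has rate 1 if the path from $p$ to $q''$ begins with $\{p,q\}$, and rate 0 otherwise.

Suppose that $\Pi_u$ is single with a home edge $\{p,q\}$, and that $q''$ is adjacent to $p$ and has host $v$.

- If $v$ hangs from $u$, the path from $p$ to $q''$ begins with the arm of $p$, and passes through $c_u$, the edge of $\Pi_v$, and $c_v$. The turn has rate 0.
- If $v$ avoids $u$, the path passes through $q$ and $o_u$. By soundness it continues to $o_v$, or to $o_w$, and then reaches $c_v$ through the one or two edges in the definition of avoidance. The turn has rate 1.

*Far pairs.* Call a pivot of $X$ critical if it leads to $p'$, to $q'$, to a common neighbour of $p$ and $p'$, or to a common neighbour of $q$ and $q'$. Define critical pivots of $Y$ symmetrically. By (P1), each copy has at most four critical pivots. The pair stays far unless one of them occurs, so the drift is at least $-64$.

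*Near pairs.* The only common neighbour of $q$ and $q'$ is $p$. If $X$ slides in $\Pi_u$, the pair therefore becomes far unless $Y$ turns to $q$. If neither copy turns in $\Pi_u$, the score does not fall. Thus, with all moves referring to $\Pi_u$,

$$\delta g\ge7\cdot\mathbf 1\{X\text{ slides}\}-8\cdot\mathbf 1\{Y\text{ turns to }q\}-\mathbf 1\{X\text{ turns}\}-\mathbf 1\{Y\text{ turns}\}.$$

By (P2), the drift is at least $7(d/2-1)-8-2d\ge\beta$. This also proves (i).

*Exposed pairs.* Say $v$ hangs from $u$ in $X$ and avoids $u$ in $Y$. By (P3), the edge of $\Pi_u$ in $Y$ turns to a line with host $v$ at rate at least $\kappa$. The copy $X$ cannot make such a turn, so the new score is at least 1.

The score can fall only through a turn in $\Pi_u$ or $\Pi_v$ in either copy, or in the plane $\Pi_w$ used for avoidance in $Y$. These turns have total rate at most $5d$. The drift is therefore at least $(1-\eta)\kappa-5d\eta\ge0$.

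*Pairs of score 0.* The drift is nonnegative. Under (ii), say the bit equals 1 in $X$ and 0 in $Y$. Both forests are clean, so $q=q'$. Moreover, $u$ avoids $v$, and the path argument above applies with $u$ and $v$ interchanged. By (P3), the edge of $\Pi_v$ turns to a line with host $u$ at rate $2\kappa$ in $X$ and at rate $\kappa$ in $Y$.

Hence, at rate at least $\kappa$, $X$ makes such a turn and $Y$ does not. If $Y$ turns in $\Pi_u$ at that step, the new score is at least 1. Otherwise $v$ still avoids $u$ in $Y$, because $Y$ was clean and has made at most one pivot, and the pair becomes exposed. The drift is at least $\eta\kappa=\beta$. ∎

For arbitrary $X$ and $Y$, Taylor's theorem applied to $\psi$ gives

$$D\Psi_u(X,Y)\ge-C_0\big(Q(X)+Q(Y)\big). \tag{2}$$

We collect all the errors in one function of a single forest:

$$\Gamma_u=8J+C_0(Q+C_1)\mathbf 1\{\text{not regular at }u\}+2\beta\,\mathbf 1\{\text{not clean at }u\}.$$

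By Lemmas 4 and 5, we can choose $R$, then $\ell$, and then $N$ so that

$$\mathrm E_u\Gamma_u\le64K^3+2K^4d^{1/4}+1.$$

Put $\theta=d^{1/3}$. Since $r$ is large and $d=2^{r/2}$,

$$\mathrm E_u\Gamma_u\le\theta\qquad\text{and}\qquad\frac{\beta}{128r^2}-64\ge30\theta. \tag{3}$$

### 5.3. Total disagreement

Let $\Psi=\sum_u\Psi_u$ and $\Gamma=\sum_u\Gamma_u$.

**Proposition 4.** *If $n/(8r)\le\Psi(X,Y)\le n/(4r)$ then*

$$D\Psi(X,Y)\ge30\theta n-\Gamma(X)-\Gamma(Y).$$

*Proof.* Let $Z$ be the set of vertices at which $X$ or $Y$ is not clean. Outside $Z$ no pair is exposed, so $\Psi_u\in\{0,1,8\}$. Let $S_1$ and $S_8$ be the sets of vertices outside $Z$ with scores 1 and 8, and let $S=S_1\cup S_8$. Then

$$\frac{\Psi}{8}-|Z|\le|S|\le\Psi\le\frac n{4r}.$$

Let $A$ be the set of vertices outside $Z$ that satisfy (i) or (ii) of Lemma 6. For $v\in S_8$ the two points differ in some bit, and $r^2$ neighbours $u$ have this bit as $j(v,u)$. Among the resulting $r^2|S_8|$ pairs $(v,u)$, at most $K|Z|$ have $u\in Z$. By (1), at most $(2r^{3/2}+r^2/4)|S|\le r^2|S|/2$ have $u\in S$. All remaining pairs have $u\in A\setminus S_1$, and each $u$ occurs at most $K$ times. Therefore,

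$$|A|\ge|S_1|+\frac{r^2|S_8|-r^2|S|/2}{K}-|Z|\ge\frac{|S|}{2r}-|Z|\ge\frac{n}{128r^2}-2|Z|.$$

Apply Lemma 6 where both forests are regular. Elsewhere apply (2), using $Q\le C_1$ for a regular copy. Summing over $u$ gives

$$D\Psi\ge\beta|A|-64n-\big(\Gamma(X)+\Gamma(Y)-2\beta|Z|\big).$$

The result now follows from (3). ∎

### 5.4. Proof of Proposition 2

All parameters except $n$ are now fixed, and constants may depend on all of them. The blocks have bounded size, each edge lies in boundedly many blocks, and the functions $\Gamma_u$ are bounded. The next lemma concerns a single copy of the chain, so no choice of coupling can affect it.

**Lemma 7.** *There are constants $C_2,c_2>0$ such that the stationary chain satisfies, for all $s\ge0$ and $T\ge1$,*

$$\Pr\Big(\sum_{t=s}^{s+T-1}\Gamma(X_t)\ge10\theta nT\Big)\le C_2\mathrm e^{-c_2T}.$$

*Proof.* See Appendix C.

Write $\xi_t=\Psi(X_t,Y_t)$. We first show that $\xi_0$ is large. Condition on $X_0$ and $Y_0$ outside the block of $u$. By (3), each fails to be clean at $u$ with probability at most $\theta/(2\beta)$. Given that a forest is clean, its edge in $\Pi_u$ is uniform among the $M$ home edges, since replacing one by another preserves cleanliness. Two independent such edges share a port with probability at most $2d/M$. Hence, $\Psi_u=8$ with conditional probability at least $\frac12$.

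Partition the vertices of $H$ into boundedly many classes, each with pairwise disjoint blocks. Within a class, the number of vertices with $\Psi_u=8$ dominates a binomial variable with success probability $\frac12$. Hoeffding's inequality gives $\Pr(\xi_0<2n)\le\mathrm e^{-\Omega(n)}$.

A step changes at most two edges of each forest, so $|\xi_{t+1}-\xi_t|\le L$ for a constant $L$. Suppose that $\xi_0\ge2n$ and that the copies meet by time $T_0$. At the meeting time $\xi_t=0$. Consider the first time at which $\xi_t<n/(8r)$, and the last earlier time at which $\xi_t>n/(4r)$. They yield $s\le T_0$ and $T\ge n/(8rL)-1$ such that

$$\frac n{8r}\le\xi_t\le\frac n{4r}\quad\text{for }s\le t<s+T,\qquad\text{and}\qquad \xi_{s+T}<\xi_s. \tag{4}$$

Fix $s$ and $T$. Suppose that (4) holds and that the event in Lemma 7 occurs for neither copy. By Proposition 4, the conditional expected increments of $\xi$ over this interval sum to at least $10\theta nT/(4m)$. This is a positive constant times $T$. The martingale part of $\xi$, whose increments are bounded by $2L$, must then fall by at least this amount. By the Azuma–Hoeffding inequality and Lemma 7, the event (4) has probability at most $C_3\mathrm e^{-c_3T}$, for constants $C_3,c_3>0$.

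Summing over $s$ and $T$, the copies meet by time $T_0$ with probability at most $(T_0+2)\mathrm e^{-\Omega(n)}$, uniformly over couplings. Since $m$ is proportional to $n$, we may take $T_0=\mathrm e^{cm}$ with $c$ sufficiently small. ∎

## 6. Discussion

On graphs with unit weights and sufficiently large bounded degree, a new one-step update function or a new bounding chain can improve the worst-case running time of Algorithm 6 of [7] only in the constant of the exponent. This holds although the underlying chain mixes in $O(m\log m)$ steps.

The constant $\Delta$ is very large, and we have not tried to reduce it. In particular, we do not settle Dai's question about Algorithm 6 on the square lattice. Our result shows that a polynomial bound there would have to use more than unit weights and boundedness of the degrees.

The proof also relies on exchanges of adjacent edges. It gives no lower bound for the chain $P_0$, for the basis exchange walk on spanning trees, or for couplings that anticipate future steps.

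## Appendix A. Proof of Lemma 4

We use the weights of Lemma 3(a). Every map below changes only edges in the block.

(a) To *repair* a gap $\gamma$, add it. If this closes a cycle, the cycle passes through the port of the arm, and we remove its light edge at that port. The repair multiplies the weight by $N/3$ and is at most $(d+1)$-to-one. This proves the first bound.

The repair leaves the other gaps unchanged. It does not affect soundness, since a local arm is a dead end once the local light edges are removed.

If $F$ is not sound, some local backbone link has ends that are not connected without local light edges. Add this link. Any resulting cycle contains a local light edge, which we remove. This map multiplies the weight by $N/3$ and is $O(1)$-to-one. Thus, soundness fails with probability $O(1/N)$. Repairing one gap and then applying the two bounds just proved gives the $O(N^{-2})$ estimate.

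(b) Let $F$ be intact, and let it contain a cross edge $e$ of $\Pi_v$ with host $w$, where $v\in B_{R+1}$. Removing $e$ separates $c_v$ from $c_w$, while $o_v$ and $o_w$ remain connected. So, for some $z\in\{v,w\}$, the centre $c_z$ is now disconnected from $o_z$. Adding any of the $M$ home edges of $\Pi_z$ gives an intact forest of the same weight.

An intact forest has at most one home edge in each local plane, since two would close a cycle through the arms. Each image therefore arises from at most two forests. By induction, distinct cross edges $e_1,\dots,e_k$ of planes indexed by $B_{R+1}$ satisfy

$$\Pr\nolimits_u(F\text{ is intact and contains }e_1,\dots,e_k)\le(2/M)^k. \tag{5}$$

A path witnessing that $F$ is stretched has at least $R-3$ steps. There are at most $2K^3$ choices of its first vertex. By (P4), each step allows at most $4K\kappa d^2$ choices of the next vertex and the supporting edge. Applying (5) to the first $R-3$ steps gives the bound $\varepsilon$.

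Being stretched does not depend on the inner light edges. The second bound therefore follows by repairing $\gamma$.

(c) By (5) and (P4), the probability that $F$ is intact and has a cross edge in a plane indexed by $B_3$ is at most $16K^4d^{-1/4}$.

Suppose that $F$ is intact and has no such edge. Each inner plane is then empty or single with a home edge. If $\Pi_v$ is empty then $c_v$ is disconnected from $o_v$, and any of its $M$ home edges can be added. The original forest is recoverable from the result, so this case has probability at most $1/M$ for each $v\in B_2$. Finally, $|B_2|/M\le K^4d^{-1/4}$, and (a) and (b) cover the forests that are not regular. ∎

## Appendix B. Proof of Lemma 5

We begin with two facts that compare $F^\circ$ with $\bar F$.

**(F1)** *If $F$ is sound then $F^\circ$ is a forest. A path in $F^\circ$ becomes a path in $\bar F$ after inserting at most one segment between hubs.*

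Indeed, soundness supplies paths between the hubs that avoid local light edges, and hence avoid local arms. These paths use no edge of $F^\circ$. Inserting one turns a path or cycle of $F^\circ$ into a walk in $\bar F$ without repeated edges.

**(F2)** *If $F$ is not stretched, two vertices of inner arms that are connected in $\bar F$ are connected in $F^\circ$.*

To see this, let the *district* of $v$ consist of the arms ending at $c_v$ or $o_v$, with $o_v$ removed. Only cross edges join different districts. Apart from their hubs, the inner arms lie in districts indexed by $B_3$. Follow the path from either end until it first meets a hub. Since $F$ is not stretched, this segment stays in districts indexed by $B_{R-1}$, so its edges belong to $F^\circ$. Either the path has no hub, or its two end segments meet at the identified hub.

*Intact forests.* Here $\Phi$ is the indicator of $F\cap\mathcal I$. Consider a move other than an insertion or deletion of an edge of $\mathcal I$. It does not alter $F\cap\mathcal I$, and it can create a gap in an inner arm in only two ways.

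- It deletes a link. By (F1), this gap closes no cycle in the new $F^\circ$.
- It inserts a link from a centre or hub. This gap has depth $\ell$.

In both cases $\Phi$ is unchanged. The moves that change $\Phi$ thus have total rate at most $2|\mathcal I|$, and $Q\le4|\mathcal I|^2\le C_1$ for every intact forest.

Now let $F$ be regular. Insert $e\in\mathcal I$ from its end $i$, and suppose that this is neither a pivot nor a reset. The move removes the link of depth 1 at $i$. By (F1) and (F2), the unique cycle of $F^\circ+e$ contains this link and $e$, and no other edge at $i$. So $\Phi_e$ becomes $1/\ell$ and the other coordinates are unchanged. A pivot creates no gap. This proves (a).

For $e\in\mathcal I$, deleting $e$ is a bijection from the forests containing $e$ to those in which its ends are disconnected. Hence, $\mathrm E_uJ=4\mathrm E_u|F\cap\mathcal I|$. If $F$ is intact, the inner ports lie in at most $|B_3|+1$ components of $\bar F\setminus\mathcal I$, namely those of the centres and that of the hubs. Thus, $|F\cap\mathcal I|\le|B_3|$, and (b) follows from Lemma 4(a).

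For (c), intact forests that are not regular contribute at most $C_1\varepsilon$.

*Forests that are not intact.* Call a move *fast* if it inserts an absent link, and *slow* otherwise. By the triangle inequality, we may bound their contributions to $Q$ separately.

The slow moves that alter $F^\circ$ have total rate $O(1)$, so they contribute $O(1/N)$ in expectation. The fast moves that alter $F^\circ$ have total rate $O(N)$. By Lemma 4(a), forests with two gaps, and unsound forests with a gap, also contribute $O(1/N)$.

If no inner arm has a gap, a fast move cannot remove an edge of $\mathcal I$. Any gap that it creates in an inner arm has depth $\ell$. Such a move does not change $\Phi$.

It remains to consider a sound forest whose only gap $\gamma$ lies in an inner arm, at depth $h$. Insertions of other links do not alter $F^\circ$. A nonlocal link has no vertex on the arms used to define $F^\circ$, and the cycle closed by a local backbone link avoids all local arms. So only insertions of $\gamma$ matter.

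*Case 1: $F^\circ+\gamma$ is a forest.* Then $\Phi$ is the indicator of the inner light edges both before and after the move. It changes only if a light edge is removed. This requires that $h=1$ and that the ends of $\gamma$ are connected in $\bar F$. By (F2), $F$ is then stretched. The contribution to $Q$ is at most $2N$. By Lemma 4(b), the expected contribution, summed over the inner arms, is at most $C\varepsilon$.

*Case 2: $F^\circ+\gamma$ has a cycle.* The cycle is unique, and contains exactly one light edge $e$ at the port of the arm. Thus, $\Phi_e=h/\ell$, and the other coordinates are indicators. By (F1), the two insertions of $\gamma$ act as follows.

- Insertion from the end nearer the port moves the gap to depth $h-1$, or removes $e$ if $h=1$. In either event $\Phi_e$ falls by $1/\ell$.
- Insertion from the other end moves the gap to depth $h+1$ if $h<\ell$, and $\Phi_e$ rises by $1/\ell$. If $h=\ell$, it removes a backbone link or a link of depth $\ell$, and $\Phi$ is unchanged.

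No other coordinate changes. With $a$ and $b$ as in Lemma 3(c), the contribution to $Q$ is at most $|a-b|/\ell+N/\ell^2$ if $h<\ell$, and at most $2N/\ell$ if $h=\ell$. Summing over depths and using Lemmas 3(c) and 4(a), each inner arm contributes in expectation at most

$$\frac{3(d+1)}N\Big(\sqrt N+\frac{3N}{\ell}\Big).$$

The number of inner arms is bounded in terms of $r$ alone. This proves (c). ∎

## Appendix C. Proof of Lemma 7

We use a discrete-time version of the Feynman–Kac argument of Kipnis, Olla, and Varadhan [11].

Let $E_u$ be the block of $u$, and let $b$ bound the sizes of all blocks. For a real function $f$ on forests, put $f_u(F)=f(F\setminus E_u)$. Join $F$ to $F\setminus E_u$ by deleting edges in a fixed order. Each such route has at most $b$ steps, and each step is used by at most $2^b$ routes. Since $\pi$ is uniform,

$$\|f-f_u\|^2\le b2^b\sum_F\pi(F)\sum_{e\in F\cap E_u}\big(f(F)-f(F-e)\big)^2 .$$

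The function $f_u$ depends only on the edges outside the block. By (3),

$$\langle f_u,\Gamma_uf_u\rangle\le\theta\|f_u\|^2\le2\theta\|f\|^2+2\theta\|f-f_u\|^2 .$$

Since $f^2\le2f_u^2+2(f-f_u)^2$, it follows that

$$\langle f,\Gamma_uf\rangle\le4\theta\|f\|^2+(4\theta+2\max\Gamma_u)\|f-f_u\|^2 .$$

Now sum over $u$. The blocks have bounded overlap and $P(F,F-e)=1/(2m)$, so there is a constant $C_4$ such that

$$\langle f,\Gamma f\rangle\le4\theta n\|f\|^2+C_4m\langle f,(I-P)f\rangle. \tag{6}$$

Take $\lambda=c_4/n$, where the constant $c_4>0$ is so small that $\lambda C_4m\le\frac12$ and $\sigma:=4\lambda\theta n\le\frac12$. From $\mathrm e^{-x}\ge1-x$ and (6),

$$\langle f,\mathrm e^{-\lambda\Gamma}f\rangle\ge(1-\sigma)\|f\|^2-\tfrac12\langle f,(I-P)f\rangle\ge(1-\sigma)\langle f,Pf\rangle .$$

The matrix $P_\lambda=\mathrm e^{\lambda\Gamma/2}P\,\mathrm e^{\lambda\Gamma/2}$ is positive semidefinite, because $P$ is symmetric and lazy. The last inequality shows that its norm is at most $(1-\sigma)^{-1}\le\mathrm e^{2\sigma}$. By stationarity,

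$$\mathrm E\exp\Big(\lambda\sum_{t=s}^{s+T-1}\Gamma(X_t)\Big)=\big\langle \mathrm e^{\lambda\Gamma/2},P_\lambda^{T-1}\mathrm e^{\lambda\Gamma/2}\big\rangle\le \mathrm e^{\lambda\max\Gamma}\,\mathrm e^{8\lambda\theta nT}.$$

Here $\lambda\max\Gamma$ is bounded. Markov's inequality gives the lemma with $c_2=2c_4\theta$. ∎
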